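\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Throughput-Optimal and Delay-Competitive Scheduling of Serial Tasks for Dispersed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dispersed computing network, chains of tasks are processed by heterogeneous servers that exchange intermediate results over links of limited bandwidth. For geometric service times, Yang, Pedarsani and Avestimehr proved that Max-Weight is throughput-optimal in such networks. Its delay, however, can exceed the optimum by an arbitrary factor. We give a randomized policy for the same model that is throughput-optimal and also has a delay guarantee on every finite arrival sequence fixed in advance. For all $\eps\in(0,1)$ simultaneously, its expected total delay is within a factor $\binom{L+\lceil1/\eps\rceil}{L}^{O(1)}$ of that of the best policy that knows all arrivals and runs at $1-\eps$ times the speed. Here $L$ is the length of the longest chain. The factor does not depend on the number of servers, the number of job types, the service rates or the bandwidths. For $L\ge2$ and $\eps\le1/49$, we prove a worst-case lower bound of $\frac18\binom{L+\lceil1/\eps\rceil}{L}^{\Omega(1)}$ for all online policies. For small fixed $\eps$ and $L\to\infty$, the best factor is $L^{1/\eps\pm O(1/\sqrt{\eps})}$.
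\end{abstract}

\section{Introduction}
Dispersed computing places the tasks of a job on servers spread over a network. A server may be fast for one task and slow for the next, and moving a job elsewhere consumes bandwidth. Yang, Pedarsani and Avestimehr \cite{ypa} modeled this tradeoff for jobs that are chains of tasks. They characterized the capacity region under Bernoulli arrivals, and their main theorem states that a Max-Weight policy is throughput-optimal. They left the analysis of delay for future work.

Throughput-optimality is a statement about stationary traffic, and it allows delays far above what the traffic requires. We therefore compare a policy with the best policy for the arrival sequence that actually occurs. Even for jobs with one task, such a comparison requires the benchmark to be slightly slower \cite{cgkm}. This leads to two questions.
\begin{itemize}
\item How close can an online policy come to the optimal delay of a slightly slower network?
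\item Can one policy achieve this for every slowdown and remain throughput-optimal?
\end{itemize}

Let the chains have at most $L$ tasks, and let the benchmark run at speed $1-\eps$. We show that the answer is governed by
\[
\mathcal B(L,\eps)=\binom{L+\lceil1/\eps\rceil}{L}.
\]
The difficulty is that delays compound along a chain. A job that is slightly late may reach its next server after a quiet period has ended, and then becomes much later.

Our contributions, all for the geometric service model of \cite{ypa}, are as follows.
\begin{itemize}
\item We construct a throughput-optimal policy whose expected total delay is within a factor $\mathcal B(L,\eps)^{O(1)}$ of the benchmark, for every network, every finite arrival sequence and every $\eps$ (Theorem~\ref{thm:main}). The policy knows the service rates, but neither $\eps$ nor the arrival rates. This strengthens \cite[Theorem 1]{ypa}, since Max-Weight has no such guarantee even for $L=1$.
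\item For $L\ge2$ and $\eps\le1/49$, we show that no online policy can guarantee a factor below $\frac18\mathcal B(L,\eps)^{\Omega(1)}$ on all networks (Theorem~\ref{thm:lower}). In particular, the dependence on $L$ cannot be removed, and the best factor at $\eps=1/L$ is $2^{\Theta(L)}$.
\item For fixed $\eps<1/144$, we show that the best factor grows polynomially in $L$, with degree between $1/\eps-12/\sqrt\eps$ and $\lceil1/\eps\rceil+4$.
\end{itemize}

\textbf{Related Work:} Max-Weight originates in \cite{te}. Throughput-optimal policies are known for service chains in general topologies \cite{feng,zhang} and, most recently, for jobs that are directed acyclic graphs \cite{li}. For nonstationary traffic, there are stability results \cite{lim} and comparisons with policies that have finite lookahead \cite{neely}. These works do not bound the ratio of the delay to the optimal delay independently of the network.

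Comparison with a slower benchmark was introduced in \cite{kp}. For single tasks of known size on unrelated machines, which corresponds to $L=1$, Chadha et al.\ \cite{cgkm} obtained the ratio $O(1/\eps^2)$ for total delay. Anand, Garg and Kumar \cite{agk} improved it to $O(1/\eps)$. For several stages, Antoniadis et al.\ \cite{ant} ruled out a constant ratio on a line without extra speed, and Im and Moseley \cite{im} obtained constant ratios with extra speed on tree networks. These are the closest results to ours. We know of no earlier ratio for general chains that depends only on $L$ and $\eps$. A related tradeoff between speed and buffer size on a path appears in \cite{mpr}.

We use several known ideas. Virtual queues that ignore precedence come from \cite{sm,zhang}. Dispatching by marginal delay, and inequality \eqref{eq:dual} below, come from \cite{agk}. Random initial delays go back to \cite{lmr}, and newest-first priority was studied for adversarial traffic in \cite{aaf}. Scheduling by steepest descent of a remaining cost is developed in \cite{cip}. The new ingredients are geometrically growing service windows with a log-uniform random scale, their combination for all $\eps$ with Max-Weight, and the lower bound.

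\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

\section{System Model}
\subsection{Computation Model}
We use the model of \cite{ypa}. There are $M$ job types, each a chain of at most $L$ tasks, and $K$ task types in total. The output of task $k$ has size $c_k$. It must be at the server of the next task before that task can start. Throughout, $\ell=2L$.

\subsection{Network Model}
There are $J\ge2$ servers. Each has two \emph{resources} that work in parallel, a processor and an outgoing link. Time is slotted. In a slot, each resource serves at most one job, and preemption is allowed. A slot of processing completes task $k$ at server $j$ with probability $\mu_{(k,j)}$. A slot of transmission delivers its output to another server with probability $b_j/c_k$. These probabilities lie in $(0,1]$, and all trials are independent.

For each task and server there is a processing queue and, unless the task ends its chain, a communication queue. For a queue $v$, let $i(v)$ be its resource, $\mu_v$ its success probability, and $a_v=1/\mu_v$ its mean service time. Let $\mu_{\min}=\min_v\mu_v$.

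A job starts in a processing queue of its first task. After each completion, the policy moves it to a \emph{successor}. The successors of a processing queue are the communication queue and the next processing queue at the same server, or the exit if the chain has ended. The successors of a communication queue are the next processing queues at the other servers. A \emph{route} is a path from a starting queue to the exit, and a visit to a queue is an \emph{operation}. A route has fewer than $\ell$ operations.

The network starts empty, and jobs arrive at the beginning of a slot. Let $N(t)$ be the number of jobs in the network during slot $t$. The \emph{total delay} $\sum_tN(t)$ equals the sum of the sojourn times.

\subsection{Problem Formulation}
Under \emph{Bernoulli arrivals}, a type-$m$ job arrives in each slot independently with probability $\lambda_m<1$. By \cite[Proposition 2 and Lemma 1]{ypa}, $\vec\lambda$ lies in the capacity region $\Lambda$ exactly when some routing fractions give every resource a load of at most one. Multiplying these fractions along routes, we obtain for $\vec\lambda\in(1-\delta)\Lambda$ route rates $z_\omega\ge0$ with
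\begin{equation}\label{eq:cap}
\sum_{\omega\text{ of type }m}z_\omega=\lambda_m\quad\forall m,\qquad
\sum_\omega z_\omega\sum_{v\in\omega:\,i(v)=i}a_v\le1-\delta\quad\forall i.
\end{equation}

\begin{definition}
A policy is \emph{throughput-optimal} if, under Bernoulli arrivals, $N(t)/t\to0$ almost surely for every $\vec\lambda\in\Lambda$, and the underlying Markov chain is positive recurrent for every $\vec\lambda$ in the interior of $\Lambda$.
\end{definition}

We also consider arbitrary finite arrival sequences, fixed in advance. An \emph{online} policy learns of a job only when it arrives, and may randomize. No policy knows the outcomes of future service trials.

\begin{definition}
For a finite arrival sequence and $\eps\in(0,1)$, let $\OPT_\eps$ be the infimum of the expected total delay over policies that know the sequence, when every $\mu_v$ is replaced by $(1-\eps)\mu_v$. An online policy has \emph{$\eps$-ratio} at most $R$ if its expected total delay in the original network is at most $R\cdot\OPT_\eps$ for every finite sequence.
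\end{definition}

\begin{example}
Take $L=1$, two servers with rates $1/2$ and $\mu$, and a single job. The Max-Weight policy of \cite{ypa} chooses a shortest queue and breaks ties at random. Its expected delay is at least $1/(2\mu)$, while $\OPT_\eps\le2/(1-\eps)$. Its $\eps$-ratio is therefore unbounded as $\mu\to0$.
\end{example}

\begin{problem}
Let $R^*(L,\eps)$ be the supremum, over networks with chains of at most $L$ tasks, of the infimum of the $\eps$-ratios of online policies. How large is $R^*(L,\eps)$, and how closely can one throughput-optimal policy approach it for all $\eps$?
\end{problem}

\section{Lower Bound on the Ratio}
We first determine what no policy can do, even if it is designed for a given network and a given $\eps$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that
\[
R^*(L,\eps)\ge\tfrac18\,\mathcal B(L,\eps)^c\qquad\text{for all }L\ge2,\ \eps\le1/49 .
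\]
Moreover, for each fixed $\eps<1/144$, we have $R^*(L,\eps)=\Omega(L^{1/\eps-12/\sqrt\eps})$ as $L\to\infty$.
\end{theorem}

\begin{proof}
Put $\beta=(1-\eps)/\eps\ge48$. We use the following lemma, proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $d,h,k,m,r$ be positive integers with $1+dhm\le L$, and let $n=hr+1$. Let $m'=m$ if $h=1$, and $m'=m-n+2$ otherwise. If $m'>0$, then
\[
R^*(L,\eps)\ge\frac\varphi2(hr)^d,\qquad\text{where}\quad
\varphi=1-\frac1k-\frac{3k}\beta-\frac d\beta\cdot\frac m{m'}\cdot\frac{hr}{n-r}.
\]
\end{lemma}

Let $x$ and $y$ be the smaller and the larger of $L$ and $\lceil1/\eps\rceil$. The standard bounds on binomial coefficients give
\begin{equation}\label{eq:binom}
\ln\mathcal B(L,\eps)=\Theta\big(x\ln(2y/x)\big).
\end{equation}
For the first claim take $k=4$, so that $1/k+3k/\beta\le1/2$.

\textbf{Case 1:} $L\le\beta$. Take $h=m=1$, $d=\min\{L-1,\lfloor\beta/8\rfloor\}$ and $r=\lfloor\beta/(4d)\rfloor$. The last term of $\varphi$ is $dr/\beta\le1/4$. Also $d\ge L/16$ and $hr\ge\max\{2,\beta/(8L)\}$.

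\textbf{Case 2:} $L>\beta$. Take $h=2$, $d=\lfloor\beta/16\rfloor$, $r=\lfloor(L-1)/(8d)\rfloor$ and $m=4r$. Then $m'=2r+1$, and the last term of $\varphi$ is at most $4d/\beta\le1/4$. Also $d\ge\beta/32$ and $hr\ge\max\{2,L/\beta\}$.

In both cases $\varphi\ge1/4$ and $d\ln(hr)=\Omega(x\ln(2y/x))$, which proves the first claim.

For the second claim, take $k=h=\lceil\sqrt\beta\rceil$, $d=\lfloor\beta-10\sqrt\beta\rfloor$, $r=\lfloor(L-1)/(dh^3)\rfloor$ and $m=h^2r$. Both $m/m'$ and $hr/(n-r)$ are at most $h/(h-1)$. Hence
\[
\varphi\ge1-\frac7{\sqrt\beta}-\frac{1-10/\sqrt\beta}{(1-1/\sqrt\beta)^2}>0 .
\]
Finally, $r=\Omega(L)$ for fixed $\eps$, and $d\ge1/\eps-12/\sqrt\eps>0$.
\end{proof}

\section{Queueing Network Model}
Our policy divides the jobs among \emph{lanes}, indexed by $q\in\{0,3,4,5,\dots\}$. Each lane quotes a \emph{price} to an arriving job, and the job stays in the lane that it joins. After the arrivals of slot $t$, each lane reports a \emph{pressure} $P_q(t)$. One lane is then made \emph{active} and has first use of all resources. In this section we define the lanes and show that the prices a lane collects pay for its pressure in its active slots.

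\subsection{The Max-Weight Lane}
Lane $0$ runs Max-Weight on its own jobs. Let $Q_v$ be their number in queue $v$, with $Q_{\rm exit}=0$, and let $N_0=\sum_vQ_v$. For each resource $i$, let
\[
G_i=\max\{\mu_v(Q_v-Q_{v'})^+:\ i(v)=i,\ v'\text{ a successor of }v\},
\]
where an empty maximum is zero. When lane $0$ is offered resource $i$, it accepts if and only if $G_i>0$, and then serves a maximizing pair $(v,v')$. A new job joins a shortest starting queue $v$ of its type. With $W=2KJ\ell/\mu_{\min}$, the price and the pressure are
\[
\pi_0=W(Q_v+1+2J\ell),\qquad P_0=W\sum_iG_i .
\]
Let $h_v\le\ell$ be the largest number of operations on a path from $v$ to the exit, and let
$\Psi=W\big(\frac12\sum_vQ_v^2+2J\sum_vh_vQ_v\big)$.

\begin{proposition}\label{prop:zero}
We have $P_0\ge N_0$. Moreover, if $\Psi(n)$ is the value of $\Psi$ just before slot $n$, then
\[
\E\Psi(n)+\E\sum_{t<n:\ 0\text{ active}}P_0(t)\le\E[\text{prices paid to lane $0$ before slot }n].
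\]
\end{proposition}

\begin{proof}
The longest queue has at least $N_0/(2KJ)$ jobs. On a path from it to the exit, the queue length drops by at least $N_0/(2KJ\ell)$ in some step. This gives $P_0\ge N_0$.

An arrival raises $\Psi$ by at most its price. Suppose that $u\le2J$ jobs move in a slot. The second-order change of $\frac12\sum_vQ_v^2$ is at most $u^2\le2Ju$, and $\sum_vh_vQ_v$ falls by at least $u$. So $\Psi$ falls by at least $W\sum(Q_v-Q_{v'})$, summed over the moves. Thus service never raises $\Psi$, and an active slot lowers it by at least $P_0$ in conditional expectation.
\end{proof}

\subsection{The Timed Lanes}
Fix $q\ge3$. Lane $q$ uses the parameters
\begin{gather*}
\rho=1-\frac1q,\qquad\eta=\frac1{4q^2},\qquad\gamma=1+\frac q\ell,\qquad
\kappa=\ln\frac\gamma{\gamma-1}+\frac{2\ln\gamma}{\gamma-1},\\
\Gamma=e^{q\kappa}\gamma^\ell=\Big(1+\frac\ell q\Big)^q\Big(1+\frac q\ell\Big)^{3\ell},\qquad
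H=C_0q^3(\ell+q)^2,\qquad S=3H\Gamma,\qquad w=\frac{2q^2S}\eta ,
\end{gather*}
where $C_0\ge4$ is a large absolute constant. The lane has its own clock, which advances by one unit in each active slot and stands still otherwise. The times $r,x,e$ and the windows below refer to this clock.

\begin{enumerate}
\item \textbf{Virtual queues.} For each resource, the lane simulates a deterministic queue of unit speed that serves the shortest remaining size first. A \emph{copy} of operation $v$ is an item of size $p_v=a_v/\rho$ in the virtual queue of $i(v)$. Write $\mathrm{rem}(o)$ for the remaining size of a copy $o$. For a route or a suffix of a route $\omega$, let
\begin{equation}\label{eq:alpha}
\alpha(\omega)=\sum_{v\in\omega}\Big(\ell p_v+\sum_{o\text{ at }i(v)}\min\{p_v,\mathrm{rem}(o)\}\Big).
\end{equation}
A new job is assigned a route that minimizes $\alpha$, and starts an attempt.

\item \textbf{Attempts.} An attempt starts at an integer time $r$ by inserting, all at once, copies of the remaining operations of the job. It is \emph{released} at the first integer time $x$ at which all these copies are finished. Simultaneous releases are handled one after another. Let $F=x-r$.

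\item \textbf{Windows.} On release, draw $\xi$ uniformly from $[0,q\kappa]$ and set
\[
s_k=HFe^\xi\gamma^{k-1},\qquad k\in[\ell+1].
\]
The $k$th operation of the attempt has the \emph{window} $[x+s_k,\,x+s_{k+1})$. A job is \emph{eligible} if the clock lies in the window of its current operation. In an active slot, each resource serves the most recently released eligible job waiting for it.

\item \textbf{Failures.} The attempt ends at time $e=x+\lceil s_{\ell+1}\rceil$, so $e-r\le SF$. If the job is still in the network, the attempt \emph{fails}, and a new attempt starts at once on the rest of the same route.
\end{enumerate}

A job may also receive service on its route from resources that would otherwise idle. This changes neither its copies nor its windows.

A job is \emph{open} while it is in the network or has an unfinished copy. Let $N_q$ be the number of open jobs of the lane. Let $g_i$ be the integral of the number of copies in virtual queue $i$ over the next clock unit, if that unit were run now, and let $g=\sum_ig_i$. The price and the pressure are
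\begin{equation}\label{eq:pressure}
\pi_q=w\min_\omega\alpha(\omega),\qquad P_q=(1-2\eta)wg+q^2N_q .
\end{equation}

\begin{proposition}\label{prop:timed}
For a finite arrival sequence or Bernoulli arrivals, and every $n$,
\[
\E\sum_{t<n:\ q\text{ active}}P_q(t)\le\E[\text{prices paid to lane $q$ before slot }n].
\]
\end{proposition}

\begin{proof}
The key fact is that attempts rarely fail. It is proved in Appendix~\ref{app:fail}.

\begin{lemma}\label{lem:fail}
Given the history up to its release, an attempt fails with probability at most $\zeta=2\ell e^{-C_0(\ell+q)/64}$.
\end{lemma}

Stop all insertions just before slot $n$ and let the virtual queues drain. Let $f_o\ge1$ be the resulting sojourn time of copy $o$. The sum $V=\sum_of_o$ is bounded for fixed $n$. The value $F$ of an attempt is the largest $f_o$ of its copies, rounded up, so $\sum F\le2V$. Every open job is within an attempt, and an attempt lasts at most $SF$ units. Therefore
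\begin{equation}\label{eq:PV}
\sum_{t<n:\ q\text{ active}}P_q(t)\le(1-2\eta)wV+2q^2SV=(1-\eta)wV .
\end{equation}

Without further insertions, the total remaining sojourn time in a virtual queue is the sum of the remaining sizes plus the sum of their pairwise minima. Inserting $\omega$ raises the total over all virtual queues by at most $\alpha(\omega)$. Hence $V\le A+A'$, where $A$ and $A'$ are the sums of $\alpha$ over first attempts and over repeated attempts. The prices paid equal $wA$. By \eqref{eq:PV}, it suffices to prove $\E A'\le\eta\,\E V$.

Consider a failed attempt with times $r,x,e$, and the value \eqref{eq:alpha} of the insertion that follows it. The terms $\ell p_v$ add up to at most $\ell^2F$. We divide the copies $o$ in the other terms into three classes.

\emph{(a) Copies inserted no later than $r$.} They contribute at most
\[
Y=\sum_vp_v\cdot\#\{o\text{ at }i(v)\text{ inserted no later than $r$ and unfinished at }x\},
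\]
where $v$ ranges over all operations of the attempt. The quantity $Y$ is defined for every released attempt and is known at its release. Each copy counted in $Y$ waited throughout the service of the copy of $v$. So the sum of $Y$ over all attempts is at most $V$.

\emph{(b) Copies inserted in $(r,e]$ with $f_o\le4SF/\eta$.} They are served completely in an interval of length at most $5SF/\eta$. They contribute at most $5\ell SF/\eta$.

\emph{(c) Copies inserted in $(r,e]$ with $f_o>4SF/\eta$.} Charge the term, which is at most $p_v$, to $o$. The copy of $v$ belonging to the failed attempt was served in $[r,x]$, hence within distance $SF<\eta f_o/4$ of the insertion time of $o$. Distinct copies in one queue are served at disjoint times. So all attempts together charge at most $\eta f_o/2$ to $o$.

Outside class (c), the bounds are known at release. Lemma~\ref{lem:fail} therefore gives
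\[
\E A'\le\frac\eta2\,\E V+\zeta\Big(1+2\ell^2+\frac{10\ell S}\eta\Big)\E V .
\]
Since $\Gamma\le e^{\ell+3q}$, one sufficiently large $C_0$ makes the last coefficient at most $\eta/2$ for all $\ell$ and $q$.
\end{proof}

\section{Throughput-Optimal and Delay-Competitive Policy}
The \emph{lane policy} does the following in each slot, breaking ties between lanes by the smallest index.
\begin{enumerate}
\item The arriving jobs, one at a time, join a lane of minimum price.
\item A lane of maximum pressure becomes active and assigns resources by its own rule.
\item Unused resources are offered to lane $0$. A resource that is still unused serves any job of a timed lane that is waiting for it.
\item If a timed lane is active, it advances its clock and its virtual queues by one unit, and then handles releases and failures.
\end{enumerate}

\begin{theorem}\label{thm:main}
On every network, the lane policy has the following properties.
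\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$, with $q=\lceil1/\eps\rceil+1$ and $\ell=2L$, its $\eps$-ratio is at most
\begin{equation}\label{eq:ratio}
192\,C_0\,\ell q^9(\ell+q)^2\Big(1+\frac\ell q\Big)^q\Big(1+\frac q\ell\Big)^{3\ell}.
\end{equation}
This is at most $\mathcal B(L,\eps)^{C_1}$ for an absolute constant $C_1$, and is $O(L^{\lceil1/\eps\rceil+4})$ for fixed $\eps$.
\item[(ii)] It is throughput-optimal. Under Bernoulli arrivals with $\vec\lambda\in(1-\delta)\Lambda$ and $\delta>0$, the stationary mean number of jobs is at most $C/\delta$, where $C$ depends only on the network.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P(t)=\max_qP_q(t)$, and let $\bar N(t)\ge N(t)$ be the number of open jobs in all lanes. Since $N_0\le P$ and $N_q\le P/q^2$ for $q\ge3$,
\begin{equation}\label{eq:NP}
\bar N(t)\le2P(t).
\end{equation}
Let $\Pi(n)$ be the sum of all prices paid before slot $n$. Adding Propositions~\ref{prop:zero} and~\ref{prop:timed} over the lanes gives
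\begin{equation}\label{eq:budget}
\E\Psi(n)+\sum_{t<n}\E P(t)\le\E\Pi(n).
\end{equation}
Each job pays the smallest price, so we may bound $\Pi$ by the quotes of any one lane.

\emph{Proof of (i).} We use lane $q=\lceil1/\eps\rceil+1$ and its parameters. With $\sigma=1-\eps$,
\[
\frac\sigma\rho\le\frac{q(q-2)}{(q-1)^2}\le1-4\eta .
\]
Fix the arrival sequence and a sample path of the lane policy. Consider the copies in virtual queue $i$ when a job is quoted its price in slot $t_0$. We claim that for all $p>0$ and all slots $t\ge t_0$,
\begin{equation}\label{eq:dual}
\sum_o\min\{p,\mathrm{rem}(o)\}\le(t+1-t_0)+p\,g_i(t).
\end{equation}
To see this, imagine that the lane is active in slot $t$. The copies that are finished by the end of that slot had total remaining size at most $t+1-t_0$. Each other copy contributes $1$ to $g_i(t)$. This proves \eqref{eq:dual}, whichever lane the job joins and however often lane $q$ is active.

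Now run, independently, any policy in the slowed network with finite expected total delay $D$. Suppose that it sends the job along route $\omega$ and completes operation $v$ in slot $t_v$. By \eqref{eq:alpha} and \eqref{eq:dual}, the price that the job pays under the lane policy is at most
\[
w\sum_{v\in\omega}\Big(\ell p_v+(t_v+1-t_0)+p_v\,g_{i(v)}(t_v)\Big).
\]
Sum over the jobs and take the expectation over the slowed network. There, a slot of service completes $v$ with probability $\sigma/a_v$, so it contributes $\sigma/\rho$ in expectation to the sum of $p_v$ over completed operations. The expected number of service slots is at most $D$, so the first terms contribute at most $\ell D$. The second terms also contribute at most $\ell D$. Each resource serves at most one job per slot, so the third terms contribute at most $(\sigma/\rho)\sum_tg(t)$. Using \eqref{eq:pressure},
\[
\Pi(\infty)\le2w\ell D+\frac{1-4\eta}{1-2\eta}\sum_tP(t)\le2w\ell D+(1-2\eta)\sum_tP(t).
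\]
On a finite sequence the quotes of lane $0$ are bounded, so $\sum_t\E P(t)<\infty$ by \eqref{eq:budget}. Combining the last display with \eqref{eq:budget} gives $\sum_t\E P(t)\le w\ell D/\eta$. By \eqref{eq:NP}, the $\eps$-ratio is at most $2w\ell/\eta$, which equals \eqref{eq:ratio}.

By \eqref{eq:binom} and $\ln(1+u)\le u$, we have $\ln\Gamma=O(\ln\mathcal B(L,\eps))$. The other factors of \eqref{eq:ratio} are polynomial in $L+\lceil1/\eps\rceil\le\mathcal B(L,\eps)$. For fixed $\eps$, the last factor is at most $e^{3q}$, so \eqref{eq:ratio} is $O(L^{q+3})$.

\emph{Proof of (ii).} We use lane $0$. Below, $C$ denotes constants that depend only on the network. Let $\vec\lambda\in(1-\delta)\Lambda$ with $\delta\ge0$. Telescoping along a route $\omega$ shows that its first queue has length at most $\sum_{v\in\omega}a_vG_{i(v)}$. By \eqref{eq:cap},
\[
W\sum_m\lambda_m\min\{Q_v:v\text{ a starting queue of type }m\}\le(1-\delta)P_0 .
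\]
The at most $M$ arrivals of a slot change the quotes of lane $0$ and $P_0$ by at most $C$. So the expected payment in slot $t$ is at most $(1-\delta)\E P(t)+C$, and \eqref{eq:budget} yields
\begin{equation}\label{eq:stab}
\E\Psi(n)+\delta\sum_{t<n}\E P(t)\le Cn .
\end{equation}

First take $\delta=0$. Then $\E\max_vQ_v\le C\sqrt n$ just before slot $n$, and hence $\E\Pi(n)\le Cn^{3/2}$. By \eqref{eq:NP} and \eqref{eq:budget}, $\sum_{t<n}\E N(t)\le Cn^{3/2}$. Fix $u\in(0,1)$. At most $J$ jobs leave per slot. So if $N(t)\ge ut$ for some $t\in[2^k,2^{k+1})$, then $\sum_{t<2^{k+2}}N(t)\ge u^24^k/(4J)$. By Markov's inequality, this has probability at most $Cu^{-2}2^{-k/2}$. The Borel--Cantelli lemma gives $N(t)/t\to0$ almost surely.

Now take $\delta>0$. The state of the policy consists of the queue lengths of lane $0$ and the data of the other open jobs: lanes, remaining routes, remaining sizes of copies, ages of attempts, order of release, and rounded window endpoints relative to the clock. This is a time-homogeneous Markov chain. Countably many states are reachable from the \emph{empty} state, which has no open job.

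By \eqref{eq:NP} and \eqref{eq:stab}, the time average of $\E\bar N(t)$ is at most $C/\delta$. So for some $n_0$, the time average of $\Pr(\bar N(t)\le n_0)$ is at least $1/2$. Start with at most $n_0$ open jobs, and suppose that no job arrives and every service trial succeeds. By step 3 and $P_0\ge N_0$, some job is served whenever one is present. All jobs therefore leave within $\ell n_0$ slots. At most $\ell n_0$ copies remain, each of size at most $2/\mu_{\min}$. Each further slot finishes a copy or removes a unit of virtual work.

Thus the empty state is reached in bounded time, with probability bounded away from zero. Its time-average probability has a positive lower limit, so it is positive recurrent, as is every state reachable from it. The time-average bound gives a stationary mean of at most $C/\delta$.
\end{proof}

\begin{remark}
The lane policy does not estimate $\eps$ or test whether the traffic is stationary. The choice of a lane in the proof is made only for the analysis. This works because \eqref{eq:dual} holds for a lane that is paused or receives no jobs.
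\end{remark}

\section{Complexity of the Policy}
Although there are infinitely many lanes, few need to be examined. The price of a timed lane without open jobs is proportional to $w/\rho$, which increases with $q$. An arriving job therefore needs quotes only from lane $0$, the lanes with open jobs, and the first timed lane without any.

Since \eqref{eq:alpha} is additive over operations, each quote is a shortest-path computation in an acyclic graph with at most $2KJ$ queues and $O(KJ^2)$ edges. A slot thus takes a number of arithmetic operations polynomial in $K$, $J$ and the number of open jobs. By \eqref{eq:NP}, the bounds on expected backlog in Theorem~\ref{thm:main} also hold for open jobs.

\section{Conclusion}
For serial tasks with geometric service times, throughput-optimality can be combined with a delay ratio that depends only on the chain length and the slowdown of the benchmark. For $L\ge2$ and $\eps\le1/49$, the best such ratio lies between $\frac18\mathcal B(L,\eps)^c$ and $\mathcal B(L,\eps)^{C_1}$. Our policy is centralized and its constants are large. The lower bound uses many servers and widely different rates, so smaller ratios may hold for restricted networks. The exact exponent of $\mathcal B(L,\eps)$, and the extension to directed acyclic graphs, remain open.

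\appendices
\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
We build a network in which one random choice makes most jobs slightly late, and each of $d$ further steps multiplies their lateness by $hr$.

Fix a rational $\sigma'\in(0,1-\eps)$. We choose large integers $B$, $A$ and $U$, in this order. The integer $U$ is a square for which all job counts below are integers. \emph{Cell} $u$ is the time interval $[uU,(u+1)U)$. Let $D_s=(hr)^{s-1}$.

All bandwidths are $1$, so data sizes are mean transmission times. Unspecified data sizes are $2$, and unspecified processing rates are $U^{-2}$. We count the online delay only in the first $O(U)$ slots, where it is $O(U^2)$. The number of servers does not depend on $U$, so a trial of rate $U^{-2}$ succeeds in these slots with probability $O(1/U)$. We may therefore treat these rates as zero, at the cost of an error $O(U)$.

\textbf{Blocking.} To \emph{block} a resource in a cell, send $\sigma'U/A$ \emph{blockers}, evenly spaced over the cell, each with an operation of mean $A$ on that resource. A blocker for a processor has one task. A blocker for a link has two tasks of mean $2$, with data size $A$ between them. Its first task runs at the server of the link, and its second at a server reserved for this job type.

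\textbf{Test jobs.} For each $u\in[B]$, batch $u$ of $n_0=\sigma'U/A^4$ \emph{test jobs} arrives at the start of cell $u-1$. The batch has its own $k$ entry servers. The first task has mean $A^4$ on each of them, and its output has size $A^4$. In cell $u-1$, block the $k$ entry links. In cell $u$, block the $k$ entry processors and all entry links except that of one \emph{free} server. The free server is chosen uniformly and independently for each batch.

The other tasks form steps $s=1,\dots,d$. A step has $m$ groups of $h$ consecutive tasks. Each of its $hm$ task positions has its own \emph{layer} of $\binom nr$ servers, shared by all batches and indexed by the $r$-subsets of $\mathbb Z_n$. The \emph{$s$-period} of cell $u$ is $\lfloor u/D_s\rfloor$, and its \emph{$s$-phase} is this number modulo $n$. In each layer of step $s$, block the processor with index $X$ in all cells $u\le B+D_{d+1}$ whose $s$-phase lies in $X$.

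The type of a job in batch $u$ specifies, for each $s$, an ordered partition $(X_1,\dots,X_h)$ into $r$-sets of the $n-1$ phases other than the $s$-phase of cell $u$. All types are equally frequent in the batch. The $j$th task of each group of step $s$ runs on server $X_j$ of its layer, with mean $A^4\binom{n-1}r$. By symmetry, batch $u$ brings mean work $\sigma'U$ to every layer processor that is unblocked in cell $u$, and none to the others.

\textbf{The benchmark.} Process the first tasks of batch $u$ on its free server in cell $u-1$, and all its other operations in cell $u$. To do so, split each cell into $\sqrt U$ frames of $\sqrt U$ slots. A blocker performs its at most three operations in the frames following its arrival, one per frame. Divide the test jobs of each type evenly into $\sqrt U-\ell-3$ parts. Part $y$ performs its $j$th operation of a cell in frame $y+j+2$ of that cell. Test jobs thus avoid the first three frames, which may contain blockers from the preceding cell.

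In each frame, each resource has mean work at most $(\sigma'+O(1/A)+o(1))\sqrt U$, where the term $O(1/A)$ accounts for the operations of mean $2$. For large $A$ and $U$, this is below $(1-\eps)\sqrt U$ by a fixed fraction. By the Chernoff bound for sums of geometric variables, the slowed network completes all operations in their frames with probability $1-e^{-\Omega(\sqrt U)}$. Otherwise it finishes the jobs one at a time, at expected cost polynomial in $U$. Hence, for every choice of free servers,
\begin{equation}\label{eq:opt}
\OPT_\eps\le2U\cdot Bn_0+O(U^{3/2})=(2+o(1))\,UBn_0 .
\end{equation}

\textbf{Service on blocked resources.} Fix an online policy. Expectations now include the choice of free servers. We may assume that its expected delay is at most $D_{d+1}UBn_0=O(U^2/A^4)$, since otherwise \eqref{eq:opt} gives the claim.

For a resource blocked in a cell, let $Y$ count the blockers of this cell whose operation of mean $A$ is unfinished when the cell ends. They cause a further delay of at least $Y^2/2$, so $\E Y=O(U/A^2)$. A slot spent on such an operation completes it with probability $1/A$. The resource therefore spends $\sigma'U-A\,\E Y$ slots of the cell on these blockers, in expectation. It has at most $\theta A^4n_0$ expected slots left for test jobs, where
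\[
\theta=\frac{1-\sigma'}{\sigma'}+O(1/A).
\]
Call a completion by a test job \emph{blocked} if its resource is blocked in that cell. Per blocked cell, the expected number of blocked completions is at most $\theta n_0$ at an entry resource, and at most $\theta n_0/\binom{n-1}r$ at a layer processor.

\textbf{Growth of the delay.} For $s\le d+1$, call a job of batch $u$ \emph{$s$-late} if it has not completed all operations preceding step $s$ by time $(u+D_s)U$. For $s=d+1$ this refers to all its operations.

A job that is not $1$-late either has a blocked completion at an entry resource, or completes its first task on the free server in cell $u-1$. The free server is independent of everything before cell $u$, so the second event has probability at most $1/k$. The batch has at most $3k$ blocked pairs of an entry resource and a cell. So the expected fraction of test jobs that are not $1$-late is at most $1/k+3k\theta$.

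Next consider a job of batch $u$ that is $s$-late but not $(s+1)$-late. Since $D_{s+1}=(n-1)D_s$, it completes all tasks of step $s$ in the $n-1$ $s$-periods that follow the one containing cell $u$. None of these periods has the phase of cell $u$. At most $n-2$ groups have completions in more than one period, and none does if $h=1$. For each other group, the phase of its period lies in some $X_j$, so its $j$th completion is blocked. The job thus has at least $m'$ blocked completions in step $s$.

In a cell, each layer has $\binom{n-1}{r-1}$ blocked processors. They allow at most $\theta n_0r/(n-r)$ blocked completions in expectation. There are $hm$ layers in the step and $B+D_{d+1}+1$ cells. So the expected fraction of test jobs that are $s$-late but not $(s+1)$-late is at most
\[
\theta\cdot\frac m{m'}\cdot\frac{hr}{n-r}\cdot\frac{B+D_{d+1}+1}B .
\]

For $\sigma'$ close to $1-\eps$ and large $A$, the value $\theta$ is arbitrarily close to $1/\beta$. Summing over $s$, the expected fraction of $(d+1)$-late jobs is at least $\varphi$ minus an arbitrarily small error. Each of them has delay at least $(hr)^dU$. Some choice of free servers attains at least the average delay, and comparison with \eqref{eq:opt} proves the lemma. \hfill$\square$

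\section{Proof of Lemma \ref{lem:fail}}\label{app:fail}
We use a standard martingale bound. Let $X_j\in[0,\Delta]$ be adapted, with conditional means $m_j$ such that $\sum_jm_j\le T$ almost surely. Then, for either sign,
\begin{equation}\label{eq:mart}
\Pr\Big(\pm\sum_j(X_j-m_j)\ge\eta T\Big)\le e^{-\eta^2T/(4\Delta)}.
\end{equation}
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. So the exponentials of the partial sums of $\pm\vartheta(X_j-m_j)-\vartheta^2\Delta m_j$ form a supermartingale for $\vartheta=\eta/(2\Delta)$, and Markov's inequality gives \eqref{eq:mart}.

Condition also on the draw $\xi$ of the given attempt, and shift the clock so that its release time is $0$. If the attempt fails, there is a first operation that is unfinished at the end of its window. This operation is eligible throughout its window. We fix an operation, with resource $i$ and window $[s,\gamma s)$, and bound the probability that it is this first one. Put
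\[
T=(\gamma-1)s,\qquad\Delta=\frac{\gamma s}H .
\]
Then $\Delta\ge F\ge1$ and
\begin{equation}\label{eq:small}
\frac\Delta T=\frac1{C_0q^4(\ell+q)}\le\eta .
\end{equation}
A \emph{rival} is an operation on resource $i$ that belongs to an attempt released later and whose window meets $[s,\gamma s)$. Only rivals can take priority over the fixed operation.

\textbf{The work of the rivals.} Consider an attempt released later, at time $x'\ge0$, with parameter $F'$. If it has a rival, then $x'<\gamma s$ and $HF'<\gamma s$, so $F'\le\Delta$. Call a later attempt a \emph{candidate} if $x'<\gamma s$ and $F'\le\Delta$. This is decided before its draw.

The copies of a candidate were served in $[x'-\Delta,x']$. So its operations on $i$ have total mean at most $\Delta$. For the same reason, the operations on $i$ of all candidates released in an interval $I$ have total mean at most
\begin{equation}\label{eq:bucket}
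\rho(|I|+\Delta).
\end{equation}

An operation of a candidate has a window $[x'+s',x'+\gamma s')$, where $\ln s'$ is uniform on an interval of length $q\kappa$. If $x'<s$, it is a rival only if $(s-x')/\gamma<s'<\gamma s-x'$. Given the history before the draw, it is thus a rival with probability at most $f(x')$, where
\[
f(x')=\min\Big\{1,\ \frac1{q\kappa}\ln\frac{\gamma(\gamma s-x')}{s-x'}\Big\}\ \text{ on }[0,s),\qquad f(x')=1\ \text{ on }[s,\gamma s).
\]
Substituting $y=s-x'$ and using $s+T=\gamma s$, we compute
\[
\int_0^s\ln\frac{\gamma(y+T)}y\,dy=2s\ln\gamma+T\ln\frac\gamma{\gamma-1}=\kappa T .
\]
Hence $\int_0^{\gamma s}f\le(1+1/q)T$. The function $f$ is nondecreasing, so each set $\{f>u\}$ is an interval. Apply \eqref{eq:bucket} to these intervals and integrate over $u\in[0,1]$. On every sample path, the sum of $a_vf(x')$ over the operations on $i$ of all candidates is at most
\[
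\rho(1+1/q)T+\Delta=(1-4\eta)T+\Delta\le T .
\]

Apply \eqref{eq:mart} to the candidates in order of release, with $X_j$ the total mean of the rivals in the $j$th candidate. Except with probability $e^{-\eta^2T/(4\Delta)}$,
\begin{equation}\label{eq:rivals}
\text{the total mean of all rivals is at most }(1-3\eta)T+\Delta .
\end{equation}

\textbf{The service in the window.} The window contains at least $\lfloor T\rfloor$ integer clock values. Consider the active slots with the first $\lfloor T\rfloor$ of them. In the $j$th such slot, let $X_j=a_v$ if resource $i$ completes an operation $v$ that is the fixed operation or an eligible rival, and let $X_j=0$ otherwise. Then $X_j\le\Delta$. Its conditional mean $m_j$ is $1$ if such an operation is served, and $0$ otherwise.

Suppose that the fixed operation is eligible throughout its window and stays unfinished. Then $\sum_jm_j=\lfloor T\rfloor\ge T-\Delta$, while $\sum_jX_j$ is at most the total mean of the rivals. If \eqref{eq:rivals} holds, this gives
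\[
\sum_j(m_j-X_j)\ge3\eta T-2\Delta\ge\eta T .
\]
By \eqref{eq:mart}, this event also has probability at most $e^{-\eta^2T/(4\Delta)}$.

By \eqref{eq:small}, $\eta^2T/(4\Delta)=C_0(\ell+q)/64$. A union bound over the two events and the at most $\ell$ operations completes the proof. \hfill$\square$

\end{document}
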